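# Pre-Training on Log-Linear Languages Forces Kernel Behavior in Bounded Transformers: Sharp Thresholds in Rank and Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt-based fine-tuning of a language model often follows the empirical neural tangent kernel of the pre-trained weights (Malladi et al., 2023). Existing proofs of this for Transformers assume that the downstream task is already solved, that pre-training barely moves the weights, or that a penalty holds them in place. We derive kernel behavior from the pre-training objective.

We study Transformers of width $n$ with bounded depth, input length and spectral norms. They are pre-trained on a log-linear language with $V$ Gaussian word vectors and contexts spread over $r\le n$ dimensions. We require that the logits are moderate, that the model beats uniform guessing, and that the head is stationary for cross-entropy with weight decay at scale $1/r$. The other weights are arbitrary and may depend adversarially on the language.

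If $\sqrt n\ll r\ll V$, then for every downstream input distribution and almost all pairs of label words, fine-tuning has kernel behavior. This holds for any labels and for polynomially many steps, each of which can change the prediction by a constant. Both thresholds are sharp for this class up to factors $n^{o(1)}$: there are counterexamples whenever $r\le\sqrt n$ or $V\le r$. We also obtain a generalization bound with no dependence on the parameter count, and a model whose kernel behavior disappears when a linear probe replaces its head.

## 1 Introduction

Pre-training is useful because it learns features, so its dynamics are far from linear. Yet fine-tuning (FT) the same network is often close to linear. Malladi et al. (2023) found that prompt-based FT of RoBERTa is described, on many tasks, by the empirical neural tangent kernel (eNTK)

$$\mathcal K(x,x')=\langle\nabla f(x;\theta_0),\nabla f(x';\theta_0)\rangle$$

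at the pre-trained weights $\theta_0$. Why should a network that has just learned features stop doing so? Which property of language modeling is responsible? Why does it help to keep the pre-trained head?

Classical NTK theory (Jacot et al., 2018) does not answer these questions, because it needs random weights. Malladi et al. assume instead that the task is *natural*, meaning that the derivative $\chi$ of the downstream loss vanishes at $\theta_0$ as the width grows. Their theorem covers a fixed number of steps, each of which changes the output by $O(\chi)=o(1)$. It therefore does not cover the correction of a mistake of constant size. Their measured values of $\chi$ lie between $0.25$ and $0.56$.

We identify a mechanism that needs no assumption on downstream accuracy. A language of high rank can only be predicted with long output embeddings, so a small change in the hidden state moves a logit substantially. A large vocabulary prevents that change from concentrating on a few neurons. Every neuron then moves very little, and the network responds linearly. The difficulty is to prove this for *learned* weights, when the body and the head have been fitted to each other and to the same words.

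Our contributions are as follows. All of them concern the setting of Section 3.

1. **We show that pre-training makes the head long and delocalized, whatever the features are.** The result holds simultaneously for all feature maps that satisfy Definition 3.2, with no bound on their number of parameters (Section 4).
2. **We prove kernel behavior for bounded Transformers when $\sqrt n\ll r\ll V$.** It holds for almost all pairs of label words, uniformly over a parameter ball large enough for polynomially many steps of constant size. We deduce guarantees for SGD, smoothed SignGD and generalization (Section 5).
3. **We show that both thresholds are sharp for this class, and that the choice of head matters.** Outside this range, some models satisfy all our assumptions and lack kernel behavior. Inside it, one model has kernel behavior with its own head and loses it with a linear probe (Section 6).

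## 2 Related Work

**Kernel view of fine-tuning.** Wei et al. (2022) and Malladi et al. (2023) showed that the eNTK of a pre-trained network is often competitive with FT. We use the latter's notion of kernel behavior. Sun and Raskutti (2026) remove the natural-task assumption for attention networks, in a regime where pre-training itself stays near the random initialization. Afzal et al. (2025) enforce linearization with a penalty toward $\theta_0$, and their bounds take the Lipschitz constant of the gradient as given. We allow pre-training to move the weights anywhere in a bounded class, and we bound the variation of the gradient.

**Sources of lazy training.** Chizat et al. (2019) showed that a large output scale causes lazy training. Tomihari and Sato (2024) observed that a large head norm reduces feature change in FT. Liu et al. (2020) bounded the Hessian of a randomly initialized network through the largest entries of its backpropagated vectors, and our Lemma B.1 is a variant of their argument. We prove that pre-training supplies both a large scale and small entries. Scale alone is insufficient, since our counterexamples in Theorem 6.1(a) also have long heads.

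**Theory of pre-training.** Our language follows the log-linear word model of Arora et al. (2016). Saunshi et al. (2021) relate cross-entropy to downstream accuracy with frozen features. Lippl and Lindsey (2024), Anguita et al. (2026) and Boursier and Flammarion (2026) study feature reuse and feature learning when shallow networks are fine-tuned.

**Width and vocabulary.** Our bounds on the body follow the feature-learning scaling of Yang and Hu (2021), in the spectral form of Yang et al. (2023). That theory fixes the output dimension as the width grows. Hayou and Liu (2025) argue that the vocabulary should grow too, and derive learning rates from one step of a randomly initialized linear model. We study such a joint limit at the end of pre-training.

## 3 Preliminaries

Throughout, $2\le r\le n$, $V\ge3$ and $A,B\ge2$. For a matrix, $\|\cdot\|$ is the operator norm. For a parameter vector it is the Euclidean norm of all entries. We write $\mathbb E_w$ and $\mathbb E_{w,w'}$ for averages over independent uniform words in $[V]$, and $\operatorname{rms}(X)=(\mathbb E_{w,w'}X^2)^{1/2}$.

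### 3.1 Architecture

We divide all hidden vectors by $\sqrt n$, so that a vector with entries of order one has norm of order one. In these units, normalization and the coordinatewise activation are

$$\mathrm{LN}(z)=\frac{z}{\sqrt{1+\|z\|^2}},\qquad \sigma_n(z)=\frac{\sigma(\sqrt n\,z)}{\sqrt n}.$$

An input $x$ is a sequence over a finite alphabet with one marked position $t_*$, such as a mask. The state $z_t\in\mathbb R^n$ starts as a token embedding plus a position embedding. Each block applies

$$z_t\leftarrow z_t+\sum_{k}\sum_s\operatorname{softmax}_s\big(\langle W_Q^k\mathrm{LN}(z_t),W_K^k\mathrm{LN}(z_s)\rangle\big)\,W_O^kW_V^k\,\mathrm{LN}(z_s),$$

$$z_t\leftarrow z_t+W_2\,\sigma_n\big(W_1\mathrm{LN}(z_t)+b_1\big)+b_2$$

with its own weights. The body outputs $h(x;\theta)=W_3\mathrm{LN}(z_{t_*})+b_3\in\mathbb R^n$.

**Definition 3.1 (Bounded Transformer).** The body is *$B$-bounded* if:

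- its depth, number of heads and input length are at most $B$, and its inner dimensions are at most $Bn$;
- every weight matrix, bias and individual embedding vector has norm at most $B$;
- $\sigma$ is $C^2$, with $\sigma(0)=0$ and $|\sigma'|,|\sigma''|\le B$.

The last condition admits tanh and GELU.

### 3.2 Pre-Training

The *lexicon* consists of independent vectors $v_1,\dots,v_V\sim\mathcal N(0,I_r)$. A *language* consists of an input distribution $\mathcal X$ and context vectors $c(x)\in\mathbb R^r$ with $\|c(x)\|\le1$. Both may depend on the lexicon. With an untied head $\phi_1,\dots,\phi_V\in\mathbb R^n$ and features $h(x)=h(x;\theta_0)$, the true and modeled distributions are

$$p^*(w\mid x)\propto e^{\langle v_w,c(x)\rangle},\qquad p(w\mid x)\propto e^{\langle\phi_w,h(x)\rangle}.$$

The pre-training objective is

$$\mathcal L=\mathrm{CE}+\frac\lambda2\,\mathbb E_w\|\phi_w\|^2,\qquad \mathrm{CE}=-\mathbb E_{x\sim\mathcal X}\sum_wp^*(w\mid x)\log p(w\mid x).$$

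The natural scale of $\lambda$ is $1/r$, at which the true lexicon pays a penalty of order one.

**Definition 3.2 (Pre-Trained Model).** A feature map and a head are *$(A,\zeta)$-pre-trained* on a language if the following hold.

1. *Spread contexts:* $\mathbb E_{\mathcal X}\,c(x)c(x)^\top\preceq (A/r)I$.
2. *Stability:* on the support of $\mathcal X$, $\|h(x)\|\le A$, and $Vp(w\mid x)$ and $Vp^*(w\mid x)$ lie in $[1/A,A]$ for all $w$.
3. *Non-triviality:* $\mathrm{CE}\le\log V-1/A$.
4. *Converged head:* $\lambda\in[1/(Ar),A/r]$ and $\mathbb E_w\|V\nabla_{\phi_w}\mathcal L\|^2\le\zeta^2/r$.

One should think of $A=n^{o(1)}$, which permits logit differences of size $o(\log n)$. At every stationary point of $\mathcal L$ we may take $\zeta=0$, whatever penalty is added on the body. The definition places no condition on the initialization, the optimizer or the gradient of the body. Appendix C shows that it can be satisfied for all large $r$ and $V$.

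### 3.3 Fine-Tuning and Kernel Behavior

Prompt-based FT for a binary task chooses label words $w,w'$ and trains the difference of their logits. Write

$$\psi=\phi_w-\phi_{w'},\qquad \alpha=\operatorname{rms}\|\psi\|.$$

For a fixed $\kappa\in[0,1]$, we parametrize the fine-tuned model by $\vartheta=(\vartheta^{\rm body},\vartheta^{\rm head})$:

$$f(x;\vartheta)=\big\langle\psi+\kappa\vartheta^{\rm head},\;h(x;\theta_0+\vartheta^{\rm body}/\alpha)\big\rangle. \tag{1}$$

This is a choice of learning rates. A gradient step of size $\eta$ in $\vartheta$ uses rate $\eta/\alpha^2$ for all body parameters and $\eta\kappa^2$ for $\psi$. The head is frozen when $\kappa=0$. In these units the kernel $\mathcal K(x,x')=\langle\nabla f(x;0),\nabla f(x';0)\rangle$ will have diagonal entries of order one.

Following Malladi et al. (2023), *kernel behavior* consists of two properties. *Fixed Features* asks that $\nabla f(x;\vartheta)$ stay close to $\nabla f(x;0)$. *Linearization* asks that $f$ stay close to

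$$f^{\rm lin}(x;\vartheta)=f(x;0)+\langle\nabla f(x;0),\vartheta\rangle.$$

## 4 Pre-Training Delocalizes the Head

Backpropagation maps $\psi$ to a vector $U^\top\psi$ with one entry per neuron, where $U$ depends on the body and the input. We measure the mass of its large entries by

$$\operatorname{sp}_\tau(y)=\Big(\sum_j(|y_j|-\tau)_+^2\Big)^{1/2}.$$

This is the distance from $y$ to the cube $\{\|y\|_\infty\le\tau\}$. Hence it is 1-Lipschitz, and $\operatorname{sp}_{2\tau}(y-y')\le\operatorname{sp}_\tau(y)+\operatorname{sp}_\tau(y')$.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let

$$M=(A\log V)^C,\qquad \delta=r^{-1/2}+(r/V)^{1/6}+\zeta,$$

and suppose $M\delta\le1$. With probability at least $1-1/V$ over the lexicon, every feature map and head that are $(A,\zeta)$-pre-trained on any language satisfy:

1. $\alpha\ge\sqrt r/M$ and $\operatorname{rms}(\|\psi\|-\alpha)\le M\delta\alpha$;
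2. $\operatorname{rms}\big(\operatorname{sp}_M(U^\top\psi)\big)\le M\delta\alpha$ for every matrix $U$ with $n$ rows and $\|U\|\le1$.

Thus a typical $\psi$ has length at least about $\sqrt r$, while its backpropagated entries are at most $M$ up to a small error. Both $h$ and $U$ may be chosen after seeing the lexicon.

*Proof sketch.* Stationarity expresses $\phi_w$ as a Lipschitz function of $v_w$. Gaussian concentration does not apply directly, because this function depends on the whole lexicon through $h$. A union bound over bodies is too costly, since input embeddings alone can store the lexicon.

We therefore replace the pre-training distribution by $m$ sampled contexts. By strong convexity, this changes the head by a relative error of about $\sqrt{r/m}$. The sampled problem is described by $O(m^2)$ numbers, however complicated $h$ is. A second sampling step reduces $U$ to about $m$ columns. A union bound over these descriptions costs a relative error of about $m/\sqrt{rV}$, and $m=r^{2/3}V^{1/3}$ balances the two errors.

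Finally, the logits have constant total variance, but only about $1/r$ of it in any one direction. A nuclear norm inequality then bounds $\alpha$ from below. Appendix A gives the proof. ∎

## 5 Theory: Prompt-Based Fine-Tuning Must Exhibit Kernel Behavior

**Theorem 5.1 (Main Theorem).** There are constants $C,G\ge1$, depending only on $B$, with the following property. Suppose

$$\epsilon:=(A\log V)^C\left(\frac{\sqrt n}{r}+\Big(\frac rV\Big)^{1/6}+\zeta\right)\le1 .$$

With probability at least $1-1/V$ over the lexicon, the following holds for every $B$-bounded Transformer that is $(A,\zeta)$-pre-trained on any language, and for every downstream input distribution $\mathcal D$.

For all but an $\epsilon$ fraction of the pairs $(w,w')$, there is a function $\mathcal E\ge0$ with $\mathbb E_{\mathcal D}\,\mathcal E(x)^2\le\epsilon$ such that, for all $x$, all $\kappa\in[0,1]$ and all $\|\vartheta\|\le1/\epsilon$:

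1. *Non-degeneracy:* $\|\nabla f(x;0)\|\ge\frac12$ and $\|\nabla f(x;\vartheta)\|\le G$.
2. *Fixed Features:* $\|\nabla f(x;\vartheta)-\nabla f(x;0)\|\le\epsilon\|\vartheta\|+\mathcal E(x)$.
3. *Linearization:* $|f(x;\vartheta)-f^{\rm lin}(x;\vartheta)|\le\frac\epsilon2\|\vartheta\|^2+\mathcal E(x)\|\vartheta\|$.

*Proof sketch.* All operations of the body have curvature $O(1)$, except $\sigma_n$, which has curvature $O(\sqrt n)$. The curvature at a neuron is weighted by its backpropagated entry, and Theorem 4.1 bounds these entries by $M$ up to a small error. Rescaling by $\alpha$ leaves curvature of order $\sqrt nM/\alpha^2$, which is at most about $\sqrt n/r$. Appendix B gives the proof. ∎

**Remark 5.2.** The theorem covers changes of constant size. By parts 1 and 3, a gradient step of constant size on a misclassified example with small $\mathcal E(x)$ improves its margin by a constant. The distribution $\mathcal D$ need not resemble $\mathcal X$. It is fixed before the label words are chosen, but the labels may depend on those words arbitrarily.

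The bounds are uniform over a ball, so they apply to every optimizer while it remains there. For the next result, take any pair covered by Theorem 5.1. Draw $N$ independent examples with inputs from $\mathcal D$ and any conditional law of labels in $\{\pm1\}$. Use the logistic loss, with output derivative $\chi_t$ at step $t$. Training starts at $\vartheta_0=0$ and visits examples $x_1,x_2,\dots$ in an order independent of the data, with repetition allowed. Expectations are over the sample and a fresh $x\sim\mathcal D$.

**Corollary 5.3.** Let $\eta\le1/G^2$ and $t,R\le\epsilon^{-1/2}$. The following hold with $C$ depending only on $B$.

(a) *SGD.* If $\vartheta_t$ and $\vartheta^{\rm lin}_t$ are the SGD iterates for $f$ and $f^{\rm lin}$, then

$$\mathbb E\,|f(x;\vartheta_t)-f^{\rm lin}(x;\vartheta_t^{\rm lin})|\le C\sqrt\epsilon\,t^2 .$$

(b) *Smoothed SignGD.* Let $\Pi(g)=g/(1+\nu|g|)$ coordinatewise, with $\nu\ge0$, and let $\vartheta_t=\vartheta_{t-1}-\eta\operatorname{sign}(\chi_t)\,\Pi(\nabla f(x_t;\vartheta_{t-1}))$. Then

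$$\mathbb E\,\Big|f(x;\vartheta_t)-f(x;\vartheta_{t-1})+\eta\operatorname{sign}(\chi_t)\big\langle\nabla f(x;0),\Pi(\nabla f(x_t;0))\big\rangle\Big|\le C\sqrt\epsilon .$$

(c) *Generalization.* The nonlinear model satisfies

$$\mathbb E\sup_{\|\vartheta\|\le R}\big(\text{test loss}(\vartheta)-\text{training loss}(\vartheta)\big)\le\frac{2GR}{\sqrt N}+4\sqrt\epsilon\,R .$$

Up to scale, the kernel in (b) is the smoothed asymmetric kernel that Malladi et al. use to model early training with Adam.

## 6 Settings without Kernel Behavior

Fix $d\in(0,1]$. Say that FT *moves the features by $\gamma$ at $x$* if the following holds. For either label, any $\kappa\in[0,1]$ and any step sizes in $(0,1]$, gradient descent on the logistic loss of the single example $x$ satisfies

$$|f(x;\vartheta_t)-f(x;0)|\ge d\quad\Longrightarrow\quad\max_{s\le t}\|\nabla f(x;\vartheta_s)-\nabla f(x;0)\|\ge\gamma .$$

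In that case a smaller learning rate cannot restore kernel behavior.

**Theorem 6.1.** There are an absolute constant $C$ and constants $r_0,\gamma>0$ depending only on $d$ with the following property. Let $r_0\le r\le n$, $V\ge r_0$ and $A=\exp(C\sqrt{\log(rV)})$. Each statement below holds with probability at least $0.9$ over the lexicon, for some language and some 2-bounded tanh Transformer that is $(A,0)$-pre-trained on it.

(a) If $r\le\sqrt n$ or $V\le r$, there is an input at which prompt-based FT moves the features by $\gamma$ for at least $90\%$ of the pairs of label words.

(b) If $r_0\le k\le\min(r,\sqrt n)$, there are $k$ inputs with the following property. For any labels, let $\Gamma$ be the minimum-norm linear probe that interpolates them. Replace $\psi$ by $\Gamma$ and $\alpha$ by $\|\Gamma\|$ in (1). Then FT moves the features by $\gamma$ at each of these inputs.

In both cases the initial gradient norm lies between two positive absolute constants.

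*Proof sketch.* We use an MLP whose neurons are silent at $\theta_0$ but are connected to the output. If $r\le\sqrt n$, the whole head can be routed through $r$ neurons, each of which must then move by about $\sqrt n/r$. If $V\le r$, most words can be given their own neuron. A probe fitted to $k$ examples is routed through only $k$ neurons. Appendix C gives the proof. ∎

**The phase diagram.** Let $r=\lfloor n^a\rfloor$ and $V=\lfloor n^b\rfloor$, with $0<a\le1$ and $b>0$. Consider bounded Transformers that are $(n^{o(1)},0)$-pre-trained.

| Exponents | Prompt-based FT |
|---|---|
| $\frac12<a<b$ | Kernel behavior in every model, with $\epsilon=n^{-\min\{a-1/2,\,(b-a)/6\}+o(1)}$ |
| $a\le\frac12$ or $b\le a$ | Some model lacks kernel behavior for most label words |

In particular, increasing the width with the language held fixed does not guarantee kernel behavior.

Theorem 5.1 applies to the model of Theorem 6.1(b) in the first row. The same body, on the same inputs, then has kernel behavior with most pairs of label words and lacks it with a probe. This parallels the experiments of Malladi et al., whose standard FT starts from a probe. The separation concerns the learning rates in (1), under which the head does not dominate the kernel.

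## 7 Conclusion

For bounded Transformers and log-linear languages, kernel behavior follows from stable, non-trivial pre-training with a converged head, provided that $\sqrt n\ll r\ll V$. The model need not already solve the downstream task, and pre-training need not be lazy.

The analysis has several limitations.

- Word frequencies are nearly uniform and logits are moderate. Zipfian frequencies, sharply peaked predictions and tied embeddings are not covered.
- We use smooth activations and bounded attention scores, and the constants depend on depth and input length.
- The guarantee is for most label words, so it does not certify a particular hand-picked pair.
- The counterexamples show what our assumptions permit. They do not show that a practical optimizer finds these models.
- The thresholds are sharp, but we make no such claim for the rate $(r/V)^{1/6}$, and the bounds are asymptotic.

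## References

- Afzal, Z. R., Esmaeilbeig, T., Soltanalian, M., and Ohannessian, M. I. Linearization explains fine-tuning in large language models. NeurIPS, 2025. arXiv:2602.08239.
- Anguita, N., et al. A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062, 2026.
- Arora, S., Li, Y., Liang, Y., Ma, T., and Risteski, A. A latent variable model approach to PMI-based word embeddings. TACL, 2016.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Boursier, E. and Flammarion, N. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.
- Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. NeurIPS, 2021.
- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.
- Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better. ICML, 2016.
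- Hayou, S. and Liu, L. Optimal embedding learning rate in LLMs: The effect of vocabulary size. arXiv:2506.15025, 2025.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel. NeurIPS, 2018.
- Lippl, S. and Lindsey, J. Inductive biases of multi-task learning and finetuning. NeurIPS, 2024.
- Liu, C., Zhu, L., and Belkin, M. On the linearity of large non-linear models. NeurIPS, 2020.
- Malladi, S., Wettig, A., Yu, D., Chen, D., and Arora, S. A kernel-based view of language model fine-tuning. ICML, 2023. arXiv:2210.05643.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- Rudelson, M. and Vershynin, R. Sampling from large matrices. JACM, 2007.
- Saunshi, N., Malladi, S., and Arora, S. A mathematical exploration of why language models help solve downstream tasks. ICLR, 2021.
- Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge, 2014.
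- Sun, Z. and Raskutti, G. A theoretical framework for LLM fine-tuning using early stopping for non-random initialization. arXiv:2602.13942, 2026.
- Tomihari, A. and Sato, I. Understanding linear probing then fine-tuning language models from NTK perspective. arXiv:2405.16747, 2024.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- Wei, A., Hu, W., and Steinhardt, J. More than a toy: Random matrix models predict how real-world neural representations generalize. ICML, 2022.
- Yang, G. and Hu, E. J. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
- Yang, G., Simon, J. B., and Bernstein, J. A spectral condition for feature learning. arXiv:2310.17813, 2023.

## Appendix A: Delocalization of the Head

Unnamed constants $c,C$ may change from line to line. We use two standard results.

**Gaussian concentration** (Boucheron et al., 2013). If $X$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}X\le L^2$ and $\Pr(X\ge\mathbb EX+Lt)\le e^{-t^2/2}$ for $t\ge0$.

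**Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $X_j$ be independent positive semidefinite $k\times k$ matrices with $\|X_j\|\le1$ and $\|\sum_j\mathbb EX_j\|\le\mu$. Then $\Pr(\|\sum_jX_j\|\ge t)\le k(e\mu/t)^t$ for $t\ge\mu$.

The sampling steps below follow Maurey's empirical method (Pisier, 1981) and norm-proportional column sampling (Rudelson and Vershynin, 2007). Bubeck and Sellke (2021) combine concentration with a count of parameters for a different purpose.

### A.1 Uniform Concentration over the Lexicon

Here $v,v'$ denote fresh independent standard Gaussian vectors in $\mathbb R^r$.

**Lemma A.1.** Let $r\le m\le V$ and $\tau=\sqrt{2\log V}$. Let $\mathcal F$ be a fixed family of 1-Lipschitz maps $F:\mathbb R^r\to\mathbb R^m$ with $\mathbb EF(v)=0$ and $\log|\mathcal F|\le C_0m^2\log V$. Put $d_F^2=\mathbb E\|F(v)-F(v')\|^2$.

With probability at least $1-1/V$, we have $\mathbb E_w\|v_w\|^2\le4r$, and every $F\in\mathcal F$ satisfies

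$$\mathbb E_w\operatorname{sp}_\tau(U^\top F(v_w))^2\le\frac{Cm^2\log^3V}{V}\quad\text{for all $U$ with $m$ rows and }\|U\|\le1, \tag{2}$$

$$\mathbb E_{w,w'}\big(\|F(v_w)-F(v_{w'})\|-d_F\big)^2\le C\Big(1+\frac{m^2\log V}{V}\Big). \tag{3}$$

The constant $C$ depends only on $C_0$.

*Proof.* View the lexicon as one Gaussian vector in $\mathbb R^{rV}$. The norm bound fails with probability at most $e^{-rV/2}\le1/(3V)$. Jensen's inequality gives $\|F(u)\|^2\le\mathbb E\|u-v\|^2=\|u\|^2+r$. So the norm bound implies $\sum_w\|F(v_w)\|^2\le5rV$.

For a matrix $W$ with $m$ rows, let $Z_W^2=\sum_w\operatorname{sp}_\tau(W^\top F(v_w))^2$.

*Matrices with unit columns.* Suppose $W$ has $k\ge1$ unit columns. Then $\|W\|\ge1$ and $k\le m\|W\|^2$. For fixed $F$ and $W$, the variable $Z_W$ is $\|W\|$-Lipschitz in the lexicon. Each coordinate of $W^\top F(v)$ is centered and 1-Lipschitz, so

$$\mathbb EZ_W^2\le Vk\int_0^\infty4t\,e^{-(t+\tau)^2/2}\,dt\le4Vk\,e^{-\tau^2/2}=4k .$$

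Take a $1/V$-net of the unit sphere with at most $(3V)^m$ points. Apply concentration and a union bound over $F$, over $k\ge1$, and over matrices with columns in the net. With probability at least $1-1/(3V)$, all of them satisfy

$$Z_W\le2\sqrt k+C\|W\|\sqrt{m(m+k)\log V}\le C\|W\|^2m\sqrt{\log V}.$$

For a general $W$ with unit columns, round the columns to the net to get $W'$. Then $\|W-W'\|\le\sqrt k/V\le\|W\|\sqrt m/V$. Hence $\|W'\|\le2\|W\|$ and $|Z_W-Z_{W'}|\le\|W-W'\|\sqrt{5rV}\le\|W\|\sqrt{5m}$. Thus every matrix with unit columns satisfies

$$Z_W^2\le C\|WW^\top\|^2m^2\log V. \tag{4}$$

*General matrices.* Fix a lexicon for which (4) holds. Let $\|U\|\le1$, with nonzero columns $u_j$ and directions $\hat u_j=u_j/\|u_j\|$. Form $W$ by including each $\hat u_j$ independently with probability $\|u_j\|^2\le1$. Since

$$(|\langle u_j,y\rangle|-\tau)_+^2\le\|u_j\|^2(|\langle\hat u_j,y\rangle|-\tau)_+^2,$$

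we have $Z_U^2\le\mathbb E_WZ_W^2$. Also $\mathbb E_WWW^\top=UU^\top\preceq I$. Matrix Chernoff gives $\Pr(\|WW^\top\|\ge t)\le m(e/t)^t$ for $t\ge1$, and therefore $\mathbb E_W\|WW^\top\|^2\le C\log^2V$. Averaging (4) proves (2).

*Distances.* Let $S^2$ be the left side of (3). Then $S$ is $2/\sqrt V$-Lipschitz in the lexicon. The variable $X=\|F(v)-F(v')\|$ has variance at most 2. Since $(d_F-\mathbb EX)^2\le\operatorname{Var}X$, we get $\mathbb E(X-d_F)^2\le4$. The pairs with $w=w'$ contribute $d_F^2/V\le2r/V\le2$. Thus $\mathbb ES^2\le6$. Concentration and a union bound over $\mathcal F$ prove (3), with failure probability at most $1/(3V)$. ∎

### A.2 Proof of Theorem 4.1

Write $X\lesssim Y$ if $X\le(A\log V)^{C'}Y$ for an absolute constant $C'$. These exponents will not depend on the exponent in $M$, which we choose last. The hypothesis $M\delta\le1$ gives $M^2\le r\le V$ and $\zeta\le1$.

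Multiply the head by $\sqrt{\lambda r}$ and divide the features by the same number. This preserves the logits and changes lengths by a factor of at most $\sqrt A$. After replacing $A$ by $A^2$, we may therefore assume that $\lambda=1/r$, that conditions 1–3 of Definition 3.2 hold with $A\le V$, and that

$$\operatorname{rms}\Big\|\frac{\phi_w}{r}+\mathbb E_{\mathcal X}\big[(p_w(x)-q_w(x))h(x)\big]\Big\|\le\zeta\sqrt{A/r}. \tag{5}$$

Here

$$p_w(x)=Vp(w\mid x)=e^{\langle\phi_w,h(x)\rangle-a(x)},\qquad q_w(x)=Vp^*(w\mid x)=e^{\langle v_w,c(x)\rangle-a^*(x)},$$

where $a$ and $a^*$ are the normalizing terms.

Let $\rho$ be the $C^1$ function that equals $\exp$ on $[-\log A,\log A]$ and is affine on either side. Then $1/A\le\rho'\le A$. By stability, we may replace $\exp$ by $\rho$ in the formulas for $p_w$ and $q_w$.

Set $m=\lceil r^{2/3}V^{1/3}\rceil$. Then

$$r\le m\le V,\qquad r/m\le\delta^2,\qquad 1+m^2/V\le5r\delta^2. \tag{6}$$

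**Step 1: a family that does not depend on the lexicon.** Fix a large absolute constant $C_1$. A *sketch* is a tuple

$$(h_i,c_i,a_i,a_i^*)_{i\le m}\in(\mathbb R^m\times\mathbb R^r\times\mathbb R\times\mathbb R)^m$$

whose entries are multiples of $V^{-C_1}$ of absolute value at most $V^{C_1}$, and which satisfies

$$\Big\|\frac1m\sum_ic_ic_i^\top\Big\|\le\frac{9A\log V}{r}. \tag{7}$$

There are $\exp(O(m^2\log V))$ sketches. Given a sketch and a linear isometry $Q$ from $\mathbb R^m$ into a Euclidean space, define on that space

$$\mathcal R_Q(\phi,v)=\frac\phi r+\frac1m\sum_i\Big[\rho(\langle\phi,Qh_i\rangle-a_i)-\rho(\langle v,c_i\rangle-a_i^*)\Big]Qh_i,$$

$$\|\Delta\|_Q^2=\|\Delta\|^2+\frac rm\sum_i\langle\Delta,Qh_i\rangle^2 .$$

Since $\rho'\ge1/A$,

$$\|\phi-\phi'\|_Q^2\le Ar\,\big\langle\mathcal R_Q(\phi,v)-\mathcal R_Q(\phi',v),\;\phi-\phi'\big\rangle. \tag{8}$$

The map $\mathcal R_I(\cdot,v)$ is the gradient of a strongly convex function, so it has a unique zero $\Psi(v)\in\mathbb R^m$. For every $Q$ we have $\mathcal R_Q(Q\Psi(v),v)=0$.

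Let $\Delta=\Psi(v)-\Psi(v')$. By (8), $\rho'\le A$, Cauchy–Schwarz and (7),

$$\|\Delta\|_I^2\le\frac{A^2r}{m}\sum_i|\langle v-v',c_i\rangle|\,|\langle\Delta,h_i\rangle|\le\Lambda\|v-v'\|\,\|\Delta\|_I,\qquad\Lambda=3A^{5/2}\sqrt{\log V}.$$

Put $\Sigma=\frac1m\sum_ih_ih_i^\top$ and $\Xi=\sqrt r\,\Sigma^{1/2}\Psi$. We have shown that both $\Psi$ and $\Xi$ are $\Lambda$-Lipschitz.

Apply Lemma A.1 to the family of all maps $(\Psi-\mathbb E\Psi)/\Lambda$ and $(\Xi-\mathbb E\Xi)/\Lambda$. This family depends only on $r,V,A$. From now on, fix a lexicon in the resulting event, and fix any language, features and head that satisfy the hypotheses.

**Step 2: the head is close to a member of the family.** Let $Y(x)=\mathbb E_{w,w'}\langle\psi,h(x)\rangle^2$. Stability gives $Y\le4\log^2A\le4A$. Also $\mathbb E_wq_w=1$ and $\mathbb E_w(q_w-1)^2\le A$. By Jensen and Cauchy–Schwarz,

$$\frac1A\le\log V-\mathrm{CE}\le\mathbb E_{\mathcal X}\mathbb E_w\big[(q_w-1)\langle\phi_w,h\rangle\big]\le\sqrt{A\,\mathbb E_{\mathcal X}Y/2}.$$

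Hence $\mathbb E_{\mathcal X}Y\ge2A^{-3}$.

Draw $x_1,\dots,x_m$ independently from $\mathcal X$. Each of the following fails with probability at most $1/4$.

- Replacing $\mathbb E_{\mathcal X}$ by the sample average changes the vector in (5) by at most $2A^2/\sqrt m$ in rms norm. This is Markov's inequality, because each summand has norm at most $A^2$.
- $\|\frac1m\sum_ic(x_i)c(x_i)^\top\|\le8A\log V/r$. This is matrix Chernoff with $\mu=mA/r$ and $t=8\mu\log V$.
- $\frac1m\sum_iY(x_i)\ge A^{-3}$. By Chebyshev's inequality, this fails with probability at most $8A^4/m$, and $m\ge M^2$.

Fix a sample with all three properties. Pad the feature space with zero coordinates if its dimension is below $m$. Choose an isometry $Q$ whose range contains every $h(x_i)$. Round the entries of

$$\big(Q^\top h(x_i),\,c(x_i),\,a(x_i),\,a^*(x_i)\big)$$

toward zero to multiples of $V^{-C_1}$.

We check that rounding is harmless. The norm bound in Lemma A.1 and (5) give $\|v_w\|,\|\phi_w\|\le V^{O(1)}$ for all $w$. Stability then gives $|a(x_i)|,|a^*(x_i)|\le V^{O(1)}$. These exponents are absolute, and $\rho$ is $V$-Lipschitz. So rounding changes each quantity in the three properties by at most $V^{O(1)-C_1}$.

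For large $C_1$ we thus obtain a sketch with

$$\operatorname{tr}\Sigma\le A^2,\qquad \frac1m\sum_i\mathbb E_{w,w'}\langle\psi,Qh_i\rangle^2\ge\frac1{4A^3}, \tag{9}$$

and with $\operatorname{rms}\|\mathcal R_Q(\phi_w,v_w)\|\lesssim\zeta/\sqrt r+1/\sqrt m$. Define $\Delta_w=\phi_w-Q\Psi(v_w)$. Inequality (8) gives $\|\Delta_w\|_Q\le Ar\|\mathcal R_Q(\phi_w,v_w)\|$. By (6),

$$\operatorname{rms}\|\Delta_w\|_Q\lesssim\sqrt r\,\delta. \tag{10}$$

**Step 3: the head is long.** Define $d_\Psi$ and $d_\Xi$ as in Lemma A.1. By (3), (6), (10) and the triangle inequality,

$$\operatorname{rms}(\|\psi\|-d_\Psi)\lesssim\sqrt r\,\delta,\qquad\operatorname{rms}\Big(\Big(\frac rm\sum_i\langle\psi,Qh_i\rangle^2\Big)^{1/2}-d_\Xi\Big)\lesssim\sqrt r\,\delta. \tag{11}$$

Recall that $\delta\le1/M$. If the exponent in $M$ is large enough, (9) and (11) give $d_\Xi^2\gtrsim r$.

Let $\Omega=\operatorname{Cov}\Psi(v)$ and $T=\sqrt r\,\Sigma^{1/2}\Omega^{1/2}$. Then $TT^\top=\operatorname{Cov}\Xi(v)\preceq\Lambda^2I$ by the Gaussian variance bound. Writing $\|\cdot\|_*$ for the nuclear norm,

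$$\tfrac12d_\Xi^2=\|T\|_F^2\le\|T\|\,\|T\|_*\le\Lambda\sqrt{r\operatorname{tr}\Sigma\,\operatorname{tr}\Omega}\le\Lambda A\sqrt r\,d_\Psi .$$

Hence $d_\Psi\gtrsim\sqrt r$. By (11), $|\alpha-d_\Psi|\lesssim\sqrt r\,\delta$. For a large enough exponent in $M$, it follows that $\alpha\gtrsim\sqrt r$ and $\operatorname{rms}(\|\psi\|-\alpha)\lesssim\delta\alpha$. This is part 1.

**Step 4: the head is delocalized.** Let $\|U\|\le1$, padded with zero rows if needed, and let $\bar\Psi=\Psi-\mathbb E\Psi$. Since $\psi=Q\bar\Psi(v_w)-Q\bar\Psi(v_{w'})+\Delta_w-\Delta_{w'}$,

$$\operatorname{rms}\big(\operatorname{sp}_{2\Lambda\tau}(U^\top\psi)\big)\le2\operatorname{rms}\big(\operatorname{sp}_{\Lambda\tau}((Q^\top U)^\top\bar\Psi(v_w))\big)+2\operatorname{rms}\|\Delta_w\| .$$

By (2), (6) and (10), the right side is $\lesssim\sqrt r\,\delta\lesssim\delta\alpha$. Since $2\Lambda\tau\lesssim1$ and $\operatorname{sp}$ decreases with its threshold, part 2 follows. ∎

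## Appendix B: Kernel Behavior

In this appendix, constants depend only on $B$. We write $Dh$ for the Jacobian of $h$ in $\theta$.

**Lemma B.1.** Let $\theta_0$ be $B$-bounded, and fix an input $x$. On $\|\theta-\theta_0\|\le1$, all hidden vectors, including $h$, have norm at most $C$ and are $C$-Lipschitz in $\theta$. Moreover, there is a matrix $U(x)$ with $n$ rows and $\|U(x)\|\le1$, depending only on $x$ and $\theta_0$, such that for all such $\theta$, all $\psi\in\mathbb R^n$ and all $\tau\ge0$,

$$\big\|(Dh(x;\theta)-Dh(x;\theta_0))^\top\psi\big\|\le C\big(\|\psi\|+\sqrt n\,\tau\big)\|\theta-\theta_0\|+C\operatorname{sp}_\tau(U(x)^\top\psi).$$

*Proof.* The forward pass is a sequence of at most $C$ operations. Each one reads a parameter vector, adds vectors, takes a matrix-vector, scalar-vector or inner product, or applies softmax, $\mathrm{LN}$ or $\sigma_n$. All weight matrices have operator norm at most $B+1$, and $\|\sigma_n(z)\|\le B\|z\|$. By induction, all outputs have norm at most $C$.

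On such bounded arguments, each operation has derivative of norm at most $C$, where perturbations of matrices are measured in Frobenius norm. Except for $\sigma_n$, the derivative is also $C$-Lipschitz. For the products this follows from bilinearity. Softmax acts in dimension at most $B$. For normalization it follows from

$$D\,\mathrm{LN}(z)=(1+\|z\|^2)^{-1/2}I-(1+\|z\|^2)^{-3/2}zz^\top .$$

The chain rule now shows that all outputs are $C$-Lipschitz in $\theta$.

Let $s_l$ be the concatenation of $\theta$ and the first $l$ outputs. Let $J_l(\theta)$ be the derivative of operation $l$ with respect to $s_{l-1}$. Let $U_l$ be the derivative of $h$ with respect to output $l$, through all later operations, evaluated at $\theta_0$. Telescoping the product of Jacobians gives

$$Dh(\theta)-Dh(\theta_0)=\sum_lU_l\,\big(J_l(\theta)-J_l(\theta_0)\big)\,Ds_{l-1}(\theta),$$

where $\|U_l\|,\|Ds_{l-1}\|\le C$. After transposing and applying this to $\psi$, each operation other than $\sigma_n$ contributes at most $C\|\psi\|\|\theta-\theta_0\|$.

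For an activation with inputs $z$ at $\theta$ and $z_0$ at $\theta_0$, write $U_l^\top\psi=y+y'$ with $\|y\|_\infty\le\tau$ and $\|y'\|=\operatorname{sp}_\tau(U_l^\top\psi)$. Then

$$\big\|(\sigma'(\sqrt nz)-\sigma'(\sqrt nz_0))\odot(y+y')\big\|\le B\sqrt n\,\tau\|z-z_0\|+2B\|y'\| .$$

Let $U(x)$ place the matrices $U_l$ of all activations side by side. This proves the inequality with $\|U(x)\|\le C$. The identity $\operatorname{sp}_{C\tau}(Cy)=C\operatorname{sp}_\tau(y)$ lets us normalize $U(x)$. ∎

**Proof of Theorem 5.1.** Let $M$ and $\delta$ be as in Theorem 4.1, and let $C'$ be a large constant. Since $r\le n$, we have $r^{-1/2}\le\sqrt n/r$. If the exponent in $\epsilon$ is large enough, Theorem 4.1 applies, and on its event

$$M\delta,\quad\frac1\alpha,\quad\frac{\sqrt nM}{\alpha^2}\quad\text{are all at most }\frac{\epsilon}{C'}. \tag{12}$$

Define $\mathcal E(x)=C\operatorname{sp}_M(U(x)^\top\psi)/\alpha$, with $C$ from Lemma B.1. Theorem 4.1 gives $\mathbb E_{w,w'}\mathcal E(x)^2\le\epsilon^2/2$ for every $x$. By Markov's inequality, at most an $\epsilon/2$ fraction of pairs have $\mathbb E_{\mathcal D}\mathcal E^2>\epsilon$. Likewise, at most a fraction $4M^2\delta^2\le\epsilon/2$ have $\|\psi\|\notin[\alpha/2,2\alpha]$. Fix any remaining pair.

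With $\theta=\theta_0+\vartheta^{\rm body}/\alpha$, we have

$$\nabla f(x;\vartheta)=\Big(\alpha^{-1}Dh(x;\theta)^\top(\psi+\kappa\vartheta^{\rm head}),\;\;\kappa h(x;\theta)\Big). \tag{13}$$

By Lemma B.1, this has norm at most a constant $G$ whenever $\|\vartheta\|\le\alpha$ and $\|\psi\|\le2\alpha$. By (12), this covers $\|\vartheta\|\le1/\epsilon$. At $\vartheta=0$, the component for $b_3$ is $\psi/\alpha$, which has norm at least $1/2$. This proves part 1.

Lemma B.1 with $\tau=M$ gives

$$\|\nabla f(x;\vartheta)-\nabla f(x;0)\|\le C\Big(\frac1\alpha+\frac{\sqrt nM}{\alpha^2}\Big)\|\vartheta\|+\mathcal E(x).$$

Here the terms of (13) that involve $\kappa$ contribute at most $C\|\vartheta\|/\alpha$. By (12), this proves part 2. Integrating along the segment from $0$ to $\vartheta$ proves part 3. ∎

**Proof of Corollary 5.3.** Put $\mathcal E'=\mathcal E+\sqrt\epsilon$, so that $\mathbb E_{\mathcal D}\mathcal E'\le2\sqrt\epsilon$. On $\|\vartheta\|\le\epsilon^{-1/2}$,

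$$\|\nabla f(x;\vartheta)-\nabla f(x;0)\|\le\mathcal E'(x),\qquad|f(x;\vartheta)-f^{\rm lin}(x;\vartheta)|\le\mathcal E'(x)\|\vartheta\|. \tag{14}$$

Both algorithms take steps of length at most $\eta G\le1$, so $\|\vartheta_s\|\le s$ for $s\le t$. Each $x_s$ has marginal law $\mathcal D$.

(a) The logistic loss has first derivative bounded by 1 and second derivative in $[0,1/4]$. By (14), the loss gradients for $f$ and $f^{\rm lin}$ at $\vartheta_{s-1}$ differ by at most $(1+Gs)\mathcal E'(x_s)$.

The loss for $f^{\rm lin}$ has Hessian between $0$ and $(G^2/4)I$. Its gradient step is therefore nonexpansive, as in Hardt et al. (2016). Hence

$$\mathbb E\|\vartheta_t-\vartheta_t^{\rm lin}\|\le\eta\sum_{s\le t}(1+Gs)\,2\sqrt\epsilon\le C\sqrt\epsilon\,t^2 .$$

The claim follows from (14), because $f^{\rm lin}$ is $G$-Lipschitz in $\vartheta$.

(b) By (14), the increment of $f$ differs from $\langle\nabla f(x;0),\vartheta_t-\vartheta_{t-1}\rangle$ by at most $\mathcal E'(x)$. The map $\Pi$ is 1-Lipschitz. So replacing $\nabla f(x_t;\vartheta_{t-1})$ by $\nabla f(x_t;0)$ in the update costs at most $\eta G\mathcal E'(x_t)$.

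(c) For a 1-Lipschitz loss, the expected uniform gap of a function class is at most twice its expected Rademacher complexity (Shalev-Shwartz and Ben-David, 2014, Chapter 26). For $\{f^{\rm lin}(\cdot;\vartheta):\|\vartheta\|\le R\}$, this complexity is at most $GR/\sqrt N$. By (14), passing from $f^{\rm lin}$ to $f$ costs at most $2\sqrt\epsilon R$ in expectation for each of the two losses. ∎

## Appendix C: Counterexamples

### C.1 The Language and the Model

The inputs are single tokens $i\in[r]$, drawn uniformly, with $c(i)=e_i$. Thus $\mathbb E\,cc^\top=I/r$.

The Transformer has one block, MLP width $n$ and $\sigma=\tanh$. Token $i$ has embedding $e_i\in\mathbb R^n$. The position embedding, the attention weights, $W_1$ and all biases are zero. Set $W_3=\sqrt2I$ and $W_2=O$, where $\|O\|\le1$ will be chosen later. This body is 2-bounded, and $h(i)=e_i$ for every choice of $O$.

Let the head minimize $\mathcal L$ with $\lambda=1/r$, so that $\zeta=0$. Its coordinates beyond $r$ vanish. For each $i\le r$, the numbers $\varphi_w=(\phi_w)_i$ minimize

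$$\log\mathbb E_we^{\varphi_w}-\mathbb E_w[q_w\varphi_w]+\tfrac12\mathbb E_w\varphi_w^2,\qquad q_w=\frac{e^{t_w}}{\mathbb E_ue^{t_u}},\quad t_w=(v_w)_i. \tag{15}$$

So different coordinates $i$ are independent and identically distributed, and each is exchangeable in $w$. Stationarity reads

$$\varphi_w=q_w-p_w,\qquad p_w=e^{\varphi_w}/\mathbb E_ue^{\varphi_u}.$$

In particular, $\mathbb E_w\varphi_w=0$, and $p_w\le e^{\varphi_w}$ by Jensen's inequality.

**Stability.** Both $\varphi_w$ and $p_w$ increase with $q_w$. The smallest $\varphi_w$ is nonpositive and the largest is nonnegative. Hence every $p_w$ lies in $[\min_uq_u,\max_uq_u]$. With probability at least $1-2/(rV)$, all entries of the lexicon have absolute value at most $2\sqrt{\log(rV)}$. This gives stability with the stated $A$.

**Moments.** If $\varphi_w\ge0$, then $\varphi_w,p_w\le q_w$. Otherwise $|\varphi_w|\le p_w\le1$. Jensen's inequality gives $q_w\le e^{t_w-\mathbb E_ut_u}$, so $\mathbb E\varphi_w^4\le1+e^8$.

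Since $|p_w-p_{w'}|\le\max(p_w,p_{w'})|\varphi_w-\varphi_{w'}|$, we also have

$$|\varphi_w-\varphi_{w'}|\ge\frac{|q_w-q_{w'}|}{2+q_w+q_{w'}} .$$

For $w\ne w'$, consider the event that $t_w\in[1,2]$, $t_{w'}\in[-1,0]$ and $\sum_{u\ne w,w'}e^{t_u}\le4V$. It has probability at least an absolute constant, and on it the right side is at least an absolute constant. Therefore $\mu:=\mathbb E\varphi_w^2$ lies between two positive absolute constants. Exchangeability and the zero sum give $\mathbb E\varphi_w\varphi_{w'}=-\mu/(V-1)$ for $w\ne w'$.

Now draw both the lexicon and the pair $(w,w')$ at random. By Chebyshev's inequality over the $r$ coordinates, with probability $1-O(1/r+1/V)$,

$$\frac{\|\phi_w\|^2}{\mu r},\quad\frac{\alpha^2}{2\mu r},\quad\frac{\|\psi\|^2}{2\mu r}\quad\text{all lie in }[0.9,1.1]. \tag{16}$$

**Non-triviality.** The minimum in (15) is at most its value at zero. Hence $\log V-\mathrm{CE}\ge\mathbb E_w\|\phi_w\|^2/(2r)=\alpha^2/(4r)$. On (16), this is at least an absolute constant.

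The model is therefore $(A,0)$-pre-trained with probability $1-O(1/r+1/V)$.

### C.2 A Criterion for Feature Movement

Fine-tune on input $1$, with any initial head $\psi$ and scale $\alpha$ satisfying $\alpha/2\le\|\psi\|\le2\alpha$. As in (13), $\|\nabla f(1;0)\|\ge1/2$, and $\|\nabla f\|\le G$ on $\|\vartheta\|\le\alpha$ for an absolute constant $G\ge1$. The component of $\nabla f(1;0)$ for $b_1$ is

$$\beta=\alpha^{-1}O^\top\big(I-\tfrac12e_1e_1^\top\big)\psi .$$

**Lemma C.1.** Let $c_0>0$ and $J=\{j:|\beta_j|\ge c_0\alpha/\sqrt n\}$, and suppose $\|\beta_J\|\ge c_0$. There are $\alpha_0,\gamma>0$, depending only on $c_0$ and $d$, such that FT moves the features by $\gamma$ whenever $\alpha\ge\alpha_0$.

*Proof.* Write $g_s=\nabla f(1;\vartheta_s)$, and let $y$ be the label. Suppose that the output has changed by at least $d$ at time $t$, while $\|g_s-g_0\|<\gamma\le1$ for all $s\le t$.

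Each update is $y$ times the current gradient times a number in $(0,1]$. Let $S_s$ be the sum of the first $s$ such numbers. Then $\vartheta_s=yS_s(g_0+\xi_s)$ with $\|\xi_s\|\le\gamma$, so $\|\vartheta_s\|\le2GS_s$.

Take $\alpha_0\ge4G$. The change in output forces $S_t\ge s_0:=d/(2G^2)$. Let $s$ be the first time with $S_s\ge s_0$. Then $S_s\le2$ and $\|\vartheta_s\|\le4G$.

The components of $g_0$ for $(W_1,b_1)$ are $(\beta u_0^\top,\beta)$, where $u_0=e_1/\sqrt2$. At time $s$ the MLP receives a normalized input $u$ with $\|u\|\le1$. Its preactivation is therefore

$$\pi=\frac{yS_s}{\alpha}\Big((1+\langle u_0,u\rangle)\beta+\xi'\Big),\qquad\|\xi'\|\le2\gamma,\qquad1+\langle u_0,u\rangle\ge\tfrac14 .$$

Let $J'=\{j\in J:|\xi'_j|\le|\beta_j|/8\}$. Then $\|\beta_{J'}\|\ge c_0-16\gamma$, and $\sqrt n|\pi_j|\ge s_0c_0/8$ for all $j\in J'$.

The component of $g_s$ for $b_1$ is $(1-\tanh^2(\sqrt n\pi))\odot\beta'$, where

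$$\beta'=W_2^\top D\,\mathrm{LN}(z)^\top W_3^\top(\psi+\kappa\vartheta_s^{\rm head})/\alpha$$

is evaluated at time $s$, and $z$ is the final residual state. The three matrices and the vector $(\psi+\kappa\vartheta_s^{\rm head})/\alpha$ are bounded and have each moved by $O(1/\alpha)$. So $\|\beta'-\beta\|\le C/\alpha$, and

$$\tanh^2(s_0c_0/8)\,(c_0-16\gamma)\le\|\tanh^2(\sqrt n\pi)\odot\beta\|\le\gamma+C/\alpha .$$

This is false for small $\gamma$ and large $\alpha$. ∎

### C.3 Proof of Theorem 6.1

For (a), it suffices to verify pre-training and the hypotheses of Lemma C.1 with probability at least $0.99$, jointly over the lexicon and the pair. Markov's inequality then gives the stated probabilities. On (16), $\alpha$ is of order $\sqrt r$ and $0.9\le\|\psi\|/\alpha\le2$. In particular, $\alpha\ge\alpha_0$ when $r_0$ is large.

**The case $r\le\sqrt n$.** Take $O=I$. Then $\|\beta\|\ge0.45$, and $\beta$ has at most $r$ nonzero entries. The entries outside $J$ have total norm at most

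$$\sqrt r\,c_0\alpha/\sqrt n\le Cc_0\,r/\sqrt n\le Cc_0 .$$

Thus $\|\beta_J\|\ge c_0$ for a small absolute constant $c_0$.

**The case $V\le r$.** Let $\Phi\in\mathbb R^{n\times V}$ have columns $\phi_w$. Take a polar decomposition $\Phi=O_0P$, where $P=(\Phi^\top\Phi)^{1/2}$ and $O_0$ has orthonormal columns. Let $O$ be $O_0$ padded with zero columns. Then

$$\alpha\beta_w\ge P_{ww}-|P_{ww'}|-\tfrac12|\psi_1| .$$

Hölder's inequality, applied to the spectral measure of $P$ at $e_w$, gives

$$P_{ww}\ge\frac{(P^2)_{ww}^{3/2}}{(P^4)_{ww}^{1/2}}=\frac{\|\phi_w\|^3}{\big(\sum_u\langle\phi_w,\phi_u\rangle^2\big)^{1/2}} .$$

For $u\ne w$, the inner product $\langle\phi_w,\phi_u\rangle$ is a sum of $r$ independent terms with mean $-\mu/(V-1)$ and bounded variance. Hence

$$\mathbb E\sum_u\langle\phi_w,\phi_u\rangle^2\le Cr^2+CV\big(r+r^2/V^2\big)\le Cr^2 .$$

By Markov's inequality and (16), $P_{ww}\ge c\sqrt r$ with probability at least $0.995$ when $r_0$ is large.

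Also $\mathbb EP_{ww'}^2=\mu r/V$ and $\mathbb E\psi_1^2\le C$. So $|P_{ww'}|+|\psi_1|\le c\sqrt r/2$ except with probability $O(1/r+1/V)$. On these events $\beta_w$ is at least a positive absolute constant. Since $\alpha\le C\sqrt n$, we have $w\in J$ and $\|\beta_J\|\ge c_0$ for a small absolute constant $c_0$. This proves (a).

**The linear probe.** Take $O=I$ and the inputs $1,\dots,k$, with labels $y_i\in\{\pm1\}$. Their features are orthonormal, so $\Gamma=\sum_{i\le k}y_ie_i$ and $\alpha=\sqrt k$. Since $k\le\sqrt n$, each of the first $k$ entries of $\beta$ satisfies

$$|\beta_j|\ge\frac1{2\sqrt k}\ge\frac{\alpha}{2\sqrt n}.$$

Lemma C.1 applies with $c_0=1/2$ once $k\ge\alpha_0^2$. By symmetry, it applies at each of the $k$ inputs. This proves (b). ∎
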